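# Optimal prediction intervals for dose shifts under an unknown propensity score

Claude

*Autonomous unpublished manuscript*

## Abstract

Before changing a dose, one would like a range for the outcome that will follow. Conformal prediction supplies such a range with finite-sample coverage when the propensity score is known. Yet guarantees for a fitted propensity score deteriorate once the number $p$ of confounders is comparable to the sample size $n$. We ask how many residual degrees of freedom $d=n-p$ a valid interval really needs. We answer this for a Gaussian linear propensity score and an unrestricted outcome model, in three steps. (1) We construct intervals that are valid in every sample size and dimension. (2) For Gaussian covariates, we show that the best achievable radius is a *staircase*: throughout $n^{1-1/k}\ll d\ll n^{1-1/(k+1)}$, it equals the solution of a moment problem of order $k$. The lower bound applies to all valid methods. (3) We deduce that the length available with a known propensity score can be guaranteed if and only if $d=n^{1-o(1)}$.

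## 1 Introduction

Schröder et al. [1] study prediction intervals for the outcome when a patient's natural dose $A$ is replaced by $A+\Delta$. Their main result for this intervention takes the propensity score as known. Their extension to an estimated score requires a bound $M$ on the ratio between the fitted and true densities. We ask what is possible when the data must supply this information themselves.

*Motivating example:* A hospital doses a drug according to thousands of molecular measurements, up to random variation between physicians. An analyst who does not know the dosing rule wants to predict the outcome of a slightly higher dose. The semi-synthetic experiment of [1] has this form: the dose is Gaussian with a linear mean, and there are 4,000 covariates for 9,659 patients. In such dimensions, least squares does not recover the rule.

Three obstacles arise. **Challenge (a):** The importance weights cannot be estimated consistently, and there is no outcome model to fall back on. **Challenge (b):** The $n$ fitted dose residuals lie in a space of dimension $d$, so they are strongly dependent. **Challenge (c):** A matching lower bound must compare two non-Gaussian laws in a dimension that can be nearly $n$.

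**Our contributions:** (1) We give finite-sample valid intervals that need no error bound $M$ (Theorem 4.3). (2) We find the smallest attainable radius between any two consecutive thresholds $d\asymp1,\ n^{1/2},\ n^{2/3},\ n^{3/4},\dots$ (Corollary 4.6). (3) We show that every step can be strict, and we characterize when ignorance of the propensity score costs no length (Section 5).

## 2 Related Work

**Conformal prediction with estimated weights:** Weighted conformal prediction is valid for a known likelihood ratio $w$ [2]. With a normalized estimate $\hat w$, the guarantee loses $\frac12\mathbb E|\hat w-w|$ [3], also for continuous treatments [4]. Weight clipping [5] likewise pays for the estimation error. Doubly robust calibration [6] needs at least one consistent nuisance estimate. Robust validation [7] protects against a whole ball of shifts, at the price of wider intervals.

**Causal inference in proportional dimensions:** Means can be debiased when $p/n$ tends to a constant [8, 9]. These results use linear or generalized linear outcome models, and their guarantees are asymptotic.

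**Borrowed ideas:** Hermite corrections for Gaussian noise come from the measurement error literature [10]. Maximizing over a confidence set follows [11]. Thresholds at which moments become estimable one after another occur in spectrum estimation [12] and orbit recovery [13]. Random projections of product measures are compared with a Gaussian in [14]. Our comparison instead uses the splitting device of [15]. The extremal argument in Section 5 is the classical one for Markov's moment problem [16].

**Research gap:** We know of no result that identifies the shortest valid interval for a dose shift when the propensity score cannot be estimated consistently.

## 3 Problem formulation

**Notation:** We write $\mathrm{He}_j$ for the Hermite polynomials, defined by $\sum_j\mathrm{He}_j(e)x^j/j!=\exp(xe-x^2/2)$. The expectation of $g$ under $Q$ is $Q[g]$, and $a_n\ll b_n$ means $a_n/b_n\to0$. We put $d=\max(n-p,0)$ and $\rho=d/n$, where $p$ depends on $n$.

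**Setting:** We observe i.i.d. records $(X_i,A_i,Y_i)_{i\le n}$ with $X_i\in\mathbb R^p$ and
$$A=X^\top\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }X. \tag{1}$$
The law of $X$, the parameters $\beta$ and $\sigma>0$, and the kernel $P_{Y\mid X,A}$ are unknown and unrestricted. A new patient presents $(X_{n+1},A_{n+1})$ and receives $A^*=A_{n+1}+\Delta$, where $\Delta\ne0$. Under consistency and unconfoundedness, the potential outcome $Y^*$ is drawn from the same kernel at $(X_{n+1},A^*)$.

A predictor $\phi$ is fixed in advance, and $\phi^*=\phi(X_{n+1},A^*)$. The non-conformity score is $S=|Y-\phi(X,A)|$, and $\nu$ denotes the law of $(\varepsilon,S)$. With $\delta=\Delta/\sigma$ and $w_\delta(e)=\exp(\delta e-\delta^2/2)$, a change of measure gives
$$P(|Y^*-\phi^*|>t)=\nu\big[w_\delta(e)\mathbf 1\{s>t\}\big]=:\Gamma_\infty(t). \tag{2}$$

**Our objective:** A method outputs a possibly randomized set $C\subseteq\mathbb R$ from the records and $(X_{n+1},A_{n+1})$. Fix $\alpha\in(0,1)$. The method is *valid* if $P(Y^*\in C)\ge1-\alpha$ in every model of the form (1).

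To compare valid methods as $n\to\infty$, fix $\sigma$, $\Delta$ and $\nu$. In all such comparisons, the support of $S$ is an interval and its distribution function $F$ is continuous. Let $\mathcal G_n(\nu)$ contain all models with this $\sigma$, with $(\varepsilon,S)\sim\nu$, and with $X\sim N(0,\Sigma)$ for some $\Sigma\succ0$. A radius $t$ is *attainable* if some valid method satisfies
$$\inf_{P\in\mathcal G_n(\nu)}P\big(C\subseteq[\phi^*-t,\phi^*+t]\big)\to1 .$$
We seek the infimum of the attainable radii. The benchmark is the oracle radius $q_\infty$, defined by $\Gamma_\infty(q_\infty)=\alpha$. It is the limit of weighted conformal prediction with the true propensity score.

## 4 Optimal intervals for dose shifts

Let $\mathcal Q_k$ be the set of laws $Q$ of $(e,s)\in\mathbb R\times[0,\infty)$ with $e\sim N(0,1)$ and
$$Q[e^j\mathbf 1\{s>t\}]=\nu[e^j\mathbf 1\{s>t\}]\qquad\text{for all }t\ge0,\ 0\le j\le k.$$
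These laws share with $\nu$ the distribution of the score and the first $k$ moments of the dose residual given the score. Their worst miscoverage is
$$\Gamma_k(t)=\sup_{Q\in\mathcal Q_k}Q\big[w_\delta(e)\mathbf 1\{s>t\}\big]. \tag{3}$$

**Lemma 4.1.** *The function $\Gamma_k$ is continuous, and it is strictly decreasing on the support of $S$. The solution $q_k$ of $\Gamma_k(q_k)=\alpha$ is unique, and $q_k\downarrow q_\infty$.*

*Proof.* See Supplement A.1.

**High-level outline:** Section 4.1 shows that the $k$-th conditional moment can be estimated when $n\rho^k\to\infty$. Section 4.2 shows that nothing beyond the first $k$ moments can be detected when $n\rho^{k+1}\to0$.

### 4.1 Scenario 1: Enough degrees of freedom for $k$ moments

Let $\mathbf X$ be the $n\times p$ design, and let $\Pi$ be the projection onto the orthogonal complement of its column space. Put $r=\Pi(A_1,\dots,A_n)^\top$ and $\rho_i=\Pi_{ii}$. If some $\rho_i=0$, we output $\mathbb R$. Otherwise, the scaled leave-one-out residual $r_i/(\sigma\rho_i)$ equals $\varepsilon_i$ plus Gaussian noise from the other records. To remove the bias caused by this noise (→ Challenge (a)), define
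$$H_{ij}(\sigma')=\rho_i^{-j/2}\,\mathrm{He}_j\!\Big(\frac{r_i}{\sigma'\sqrt{\rho_i}}\Big).$$
We measure dependence (→ Challenge (b)) through the observable quantities
$$K_{il}=\frac{\Pi_{il}}{\rho_i\rho_l},\qquad \|x\|_j^2=\sum_{i,l}x_ix_lK_{il}^{\,j},\qquad M_a=\sum_i\rho_i^{-a},\qquad L_j=\sqrt{M_{j-1}M_{j+1}}.$$
By the Schur product theorem, $\|\cdot\|_j$ is a seminorm. Put $C_j=3(j+1)^3(j!)^2(2j)!$.

**Lemma 4.2.** *Let $c_i\in[-1,1]$ be a function of $(\mathbf X,A_i,Y_i)$, and put $\mu_{i,a}=\mathbb E[c_i\mathrm{He}_a(\varepsilon_i)\mid\mathbf X]$. For $j\ge1$,*
$$\mathbb E[c_iH_{ij}(\sigma)\mid\mathbf X]=\mu_{i,j},\qquad \operatorname{Var}\Big(\sum_ic_iH_{ij}(\sigma)\,\Big|\,\mathbf X\Big)\le j!\,\|\mu_{\cdot,0}\|_j^2+C_jL_j .$$
*Moreover, $\|x\|_j^2\le\sum_ix_i^2\rho_i^{-j-1}$ for every $x\in\mathbb R^n$.*

*Proof.* See Supplement A.1.

**Algorithm.** Choose an integer $m\ge2$. Let $\mathcal T=\{0,2^{-m},2\cdot2^{-m},\dots,m\}$ and $u^2=(4m+2)|\mathcal T|m/\alpha$.

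1. For $t\in\mathcal T$, let $B_i=\mathbf 1\{S_i>t\}$, with mean $\bar B$, and let $\hat c_i=B_i-\bar B$. Set $T_{0t}=\bar B$ and $\omega_{0t}=u/\sqrt n$. For $1\le j\le m$, set
$$T_{jt}(\sigma')=\frac1n\sum_i\hat c_iH_{ij}(\sigma'),\qquad \omega_{jt}=\frac{5u^2\sqrt{C_j}}{n}\Big(\|\hat c\|_j+\sqrt{L_j}\Big).$$
2. Call a pair $(\sigma',Q)$, with $\sigma'>0$ and $Q$ a law on $\mathbb R\times[0,\infty)$, *feasible* if $e\sim N(0,1)$ under $Q$,
$$\Big|\frac{|r|^2}{\sigma'^2\operatorname{tr}\Pi}-1\Big|\le u\sqrt{\frac2{\operatorname{tr}\Pi}},$$
and $|Q[\mathrm{He}_j(e)\mathbf 1\{s>t\}]-T_{jt}(\sigma')|\le\omega_{jt}$ for all $0\le j\le m$ and $t\in\mathcal T$.
3. Let $\tau$ be the smallest $t\in\mathcal T$ such that $Q[w_{\Delta/\sigma'}(e)\mathbf 1\{s>t\}]\le\alpha-\alpha/m$ for every feasible pair. Put $\tau=\infty$ if there is none. Output $[\phi^*-\tau,\phi^*+\tau]$.

**Theorem 4.3 (Valid intervals for an unknown propensity score).** *The algorithm is valid for all $n$, $p$ and $m$. Furthermore, the following hold as $m\to\infty$.*

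*(a) If $k\ge1$, $n\rho^k\to\infty$ and $m=o(\log(n\rho^k))$, then $\tau\le q_k+o_P(1)$ uniformly over $\mathcal G_n(\nu)$.*

*(b) Let the covariate laws be arbitrary, with $\sigma$ and $\nu$ fixed. If $P(\min_i\rho_i\ge c)\to1$ for some $c>0$ and $m=o(\log n)$, then $\tau\le q_\infty+o_P(1)$.*

*Proof.* See Supplement A.2.

The algorithm does not take $k$ as an input. For instance, $m\asymp\log\log n$ works for every $k$ for which $n\rho^k$ grows polynomially.

### 4.2 Scenario 2: Too few degrees of freedom for $k+1$ moments

Let $G$ be the law of $S$ multiplied by an independent fair sign. A *coupling density* is a function $f(e,y)$, bounded above and away from zero, that integrates to one in $e\sim N(0,1)$ for each $y$ and in $y\sim G$ for each $e$. It defines a model $P_{\beta,f}$ of the form (1) by
$$X\sim N(0,I),\qquad Y=\phi(X,A)+R,\qquad R\mid X,A\ \sim\ f\Big(\frac{A-X^\top\beta}{\sigma},y\Big)G(dy).$$

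**Assumption 1.** *The law $\nu$ has a copula density $c_\nu$ that is continuous and positive on $[0,1]^2$.*

Under this assumption, $f(e,y)=c_\nu(\Phi(e),F(|y|))$ is a coupling density and $P_{\beta,f}\in\mathcal G_n(\nu)$. Independence of $\varepsilon$ and $S$ is the case $c_\nu\equiv1$.

Let $\mathbf X^+$, $\Pi^+$ and $\varepsilon^+$ be the design, residual projection and dose errors of all $n+1$ patients. The next lemma addresses Challenge (c).

**Lemma 4.4.** *Let $f,f'$ be coupling densities such that $(f'-f)(\cdot,y)$ is orthogonal in $L^2(N(0,1))$ to all polynomials of degree at most $k$, for every $y$. Then the laws of $O=(\mathbf X^+,\Pi^+\varepsilon^+,R_1,\dots,R_n)$ under $f$ and $f'$ satisfy*
$$\mathrm{TV}\le C\sqrt{(d+1)^{k+1}/n^k},$$
*where $C$ depends only on $f$, $f'$ and $k$.*

*Proof.* See Supplement A.1.

**Theorem 4.5 (Lower bound for all valid methods).** *Let Assumption 1 hold, and let $k\ge1$, $(d+1)^{k+1}\ll n^k$ and $0\le t<q_k$. For any valid method, the centered set $D=C-\phi^*$ satisfies*
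$$\liminf_{n\to\infty}\ \sup_\beta\ \mathbb E_{\beta,f}\,G\big(D\setminus[-t,t]\big)>0 .$$
*This remains true if the method knows $\sigma$ and the covariate law.*

*Proof.* See Supplement A.3.

**Corollary 4.6 (The staircase).** *Let Assumption 1 hold and let $k\ge1$. If*
$$n^{1-1/k}\ll n-p\ll n^{1-1/(k+1)},$$
*then the infimum of the attainable radii is exactly $q_k$.*

*Proof.* Every $t>q_k$ is attainable by Theorem 4.3(a). No $t<q_k$ is attainable, by Theorem 4.5. ∎

## 5 Explicit solution for independent scores

Suppose that $S$ is independent of $\varepsilon$, as it is for a correct predictor with independent additive noise. The shift then leaves the score distribution unchanged. A valid method must establish this from the data, and we can compute what that costs. Let $l_a(\theta,s)=(1-a)(s-\theta)_++a(\theta-s)_+$ be the pinball loss.

**Proposition 5.1.** *Let $S$ be independent of $\varepsilon$, and let $a=P(S>t)\in(0,1)$. Then*
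$$\Gamma_k(t)=a+\min_{\deg P\le k}\mathbb E\,l_a\big(P(\varepsilon),w_\delta(\varepsilon)\big).$$
*In particular, $\Gamma_1(t)=P\big(|N(\delta,1)|>\Phi^{-1}(1-a/2)\big)$. All steps are strict: $q_1>q_2>\dots>q_\infty$.*

**Corollary 5.2 (When the propensity score is not needed).** *Suppose in addition that $G$ has a continuous density that is strictly decreasing on $[0,\infty)$. There is a valid method with $\mathrm{Leb}(C)\le2q_\infty+o_P(1)$ uniformly over $\mathcal G_n(\nu)$ if and only if $d=n^{1-o(1)}$. The "if" direction holds for every $\nu$ considered in Section 3.*

*Proofs.* See Supplement A.4.

**Insights:** For standard normal outcome noise, $\Delta=\sigma$ and $\alpha=0.1$, numerical evaluation of Proposition 5.1 gives the following radii.

| Residual degrees of freedom | Smallest attainable radius |
|---|---|
| $1\ll d\ll n^{1/2}$ | $q_1\approx2.28$ |
| $n^{1/2}\ll d\ll n^{2/3}$ | $q_2\approx1.85$ |
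| $d=n^{1-o(1)}$ | $q_\infty\approx1.64$ |

Thus $p=n-n/\log n$ confounders cost nothing in the limit. On the other hand, raising $d$ from $\log n$ to $n^{0.49}$ gains nothing.

## 6 Discussion

**Limitations:** Validity relies on model (1), and $\phi$ must be trained on separate data. The staircase is proved for Gaussian covariates. Its lower bound uses Assumption 1 and unrestricted $\beta$, so prior information such as sparsity could change the answer. In the critical windows $d\asymp n^{1-1/k}$ with $k\ge2$, our results only place the optimum in $[q_k,q_{k-1}]$. Lengths are controlled in probability, and the algorithm can return $\mathbb R$.

**Considerations for practical application:** The margins $\omega_{jt}$ were chosen to keep the proofs short and are very conservative. They would need sharpening before use on data. We report no experiments.

**Conclusion:** Prediction under a dose shift does not require a consistent propensity estimate. The optimal radius depends on how many conditional moments of the dose residual survive the regression, and the $k$-th survives once $n-p\gg n^{1-1/k}$.

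## Supplement A: Proofs

### A.1 Proofs of the supporting lemmas

**Proof of Lemma 4.1.** Let $t<t'$ and $a=F(t')-F(t)$. By the Neyman–Pearson lemma, every $Q\in\mathcal Q_k$ satisfies
$$\Phi(\Phi^{-1}(a)-|\delta|)\le Q[w_\delta\mathbf 1\{t<s\le t'\}]\le\Phi(\Phi^{-1}(a)+|\delta|).$$
The same bounds therefore hold for $\Gamma_k(t)-\Gamma_k(t')$, also for $k=\infty$. Hence $\Gamma_k$ decreases continuously from $1$ to $0$, strictly on the support of $S$.

The sets $\mathcal Q_k$ decrease and contain $\nu$. Let $P=\sum_{j\le k}\delta^j\mathrm{He}_j/j!$. Each $Q\in\mathcal Q_k$ agrees with $\nu$ on $P(e)\mathbf 1\{s>t\}$, and $|Q(s>t\mid e)-\nu(s>t\mid e)|\le1$. Thus
$$0\le\Gamma_k(t)-\Gamma_\infty(t)\le\mathbb E|w_\delta(\varepsilon)-P(\varepsilon)|\le\Big(\sum_{j>k}\delta^{2j}/j!\Big)^{1/2}\to0 .$$
This gives $q_k\downarrow q_\infty$. ∎

**Proof of Lemma 4.2.** Since $\Pi\preceq I$, we have $0\preceq K\preceq\operatorname{diag}(\rho_i^{-2})$. Take the Schur product with the positive semidefinite matrix $(K_{il}^{N-1})$ and use $K_{ii}=1/\rho_i$. This yields
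$$(K_{il}^N)_{i,l}\preceq\operatorname{diag}(\rho_i^{-N-1}),\qquad N\ge1, \tag{4}$$
which is the last claim.

Condition on $\mathbf X$ and write $H_{ij}=H_{ij}(\sigma)$. Let $v_i$ be the $i$-th column of $\Pi$ divided by $\rho_i$. Then $\langle v_i,v_l\rangle=K_{il}$, and the $i$-th coordinate of $v_l$ is $\rho_iK_{il}$. The generating function of the $H_{ij}$ is
$$E_i(x):=\sum_jH_{ij}\frac{x^j}{j!}=\exp\big(x\langle v_i,\varepsilon\rangle-x^2|v_i|^2/2\big).$$
This is the likelihood ratio for translating $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ by $xv_i$. Put $F_i(x)=\sum_a\mu_{i,a}x^a/a!$, the mean of $c_i$ after translating $\varepsilon_i$ by $x$. Then $\mathbb E[c_iE_i(x)]=F_i(x)$, which proves the formula for the mean.

The pairs $(\varepsilon_i,c_i)$ are independent. So for $i\ne l$,
$$\mathbb E[c_ic_lE_i(x)E_l(y)]=e^{xyK_{il}}\,F_i(x+y\rho_iK_{il})\,F_l(y+x\rho_lK_{il}).$$
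Extracting the coefficient of $x^jy^j$ gives
$$\mathbb E[c_ic_lH_{ij}H_{lj}]=(j!)^2\sum_{\substack{a,b,c\ge0\\a+b\le j,\ a+c\le j}}\frac{K_{il}^{a+b+c}\,\rho_i^b\,\rho_l^c\ \mu_{i,j-a-c+b}\ \mu_{l,j-a-b+c}}{a!\,b!\,c!\,(j-a-c)!\,(j-a-b)!}.$$
The term $a=b=c=0$ is the product of the means. The term $a=j$, summed over $i\ne l$, is at most $j!\|\mu_{\cdot,0}\|_j^2$.

Every other term has $a\le j-1$. By (4), Cauchy–Schwarz and $|\mu_{i,h}|\le\sqrt{h!}$, its sum over all $i,l$ is at most
$$(j!)^2(2j)!\,\big(M_{a+1+c-b}\,M_{a+1+b-c}\big)^{1/2}$$
in absolute value. The two indices are at most $j+1$ and sum to at most $2j$. Since $h\mapsto M_h$ is nondecreasing and log-convex, the square root is at most $L_j$. Removing the diagonal $i=l$ costs at most $(j!)^2(2j)!M_a$, and $M_a\le M_j\le L_j$.

There are at most $(j+1)^3$ such terms. Finally, the individual variances sum to at most $j!M_j$. Adding these bounds proves the claim. ∎

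**Proof of Lemma 4.4.** Let $h=f'-f$ and $f_z=f+zh$ for $z\in[0,1]$. Choose $\eta\in(0,1)$ with $f,f'\ge\eta$. Under $f_z$, the pairs $(\varepsilon_i,R_i)_{i\le n}$ are i.i.d. with density $f_z$ relative to $N(0,1)\otimes G$. They are independent of $(\mathbf X^+,\varepsilon_{n+1})$.

*Splitting.* Attach labels $\xi_i\in\{0,1\}$ by giving $(\xi_i,\varepsilon_i,R_i)$ the density $\eta$ on $\{\xi_i=1\}$ and $f_z-\eta$ on $\{\xi_i=0\}$. For any measurable $\psi(O)\in[0,1]$, differentiating the product density gives
$$\frac{d}{dz}\mathbb E_z\psi(O)=\frac1\eta\,\mathbb E_z\Big[\psi(O)\sum_{i\le n}\xi_i\,h(\varepsilon_i,R_i)\Big]. \tag{5}$$

*Revealing the non-Gaussian coordinates.* Let $J=\{i:\xi_i=1\}\cup\{n+1\}$. Restrict the vectors in the range of $\Pi^+$ to the coordinates in $J$, and let $\Pi_J$ be the projection onto the resulting subspace of $\mathbb R^J$. Given $J$, this subspace is rotation invariant in law and has dimension at most $d+1$. The observation $O$ is measurable with respect to
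$$\mathcal H=\sigma\big(\mathbf X^+,\ \xi,\ R_1,\dots,R_n,\ \varepsilon_{J^c},\ \Pi_J\varepsilon_J\big).$$
We may therefore replace $h(\varepsilon_i,R_i)$ in (5) by $Z_i=\mathbb E_z[h(\varepsilon_i,R_i)\mid\mathcal H]$.

Given $(\mathbf X^+,\xi,R,\varepsilon_{J^c})$, the vector $\varepsilon_J$ is standard Gaussian. Put $\ell_i=(\Pi_J)_{ii}$, and expand $h(e,y)=\sum_{j>k}h_j(y)\mathrm{He}_j(e)/\sqrt{j!}$. For $\xi_i=1$, Gaussian conditioning gives
$$Z_i=\sum_{j>k}h_j(R_i)\,\ell_i^{j/2}\,\frac{\mathrm{He}_j\big((\Pi_J\varepsilon_J)_i/\sqrt{\ell_i}\big)}{\sqrt{j!}},$$
with $Z_i=0$ if $\ell_i=0$.

*Orthogonality.* Given $(\mathbf X^+,\xi,\varepsilon^+)$, the $R_i$ with $\xi_i=1$ are i.i.d. from $G$. Also $G[h_j]=0$, because $h(e,\cdot)$ integrates to zero. All cross terms therefore vanish, and
$$\mathbb E_z\Big(\sum_{i\le n}\xi_iZ_i\Big)^2\le\|h\|_\infty^2\ \mathbb E\sum_{i\in J}\ell_i^{k+1}.$$
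A diagonal entry of a uniform rank-$d'$ projection in $\mathbb R^J$ has $(k+1)$-th moment $\prod_{a=0}^k(d'+2a)/(|J|+2a)$. Since $|J|-1\sim\mathrm{Bin}(n,\eta)$,
$$\mathbb E\sum_{i\in J}\ell_i^{k+1}\le(d+1+2k)^{k+1}\,\mathbb E|J|^{-k}\le C(d+1)^{k+1}n^{-k}.$$
Apply Cauchy–Schwarz in (5) and integrate over $z$. ∎

### A.2 Proof of Theorem 4.3

Write $\theta_{jt}=\nu[\mathrm{He}_j(e)\mathbf 1\{s>t\}]$ and $H_{ij}=H_{ij}(\sigma)$.

**Coverage guarantee.** Fix $t$ and $j\ge1$, and use Lemma 4.2 with $c_i=B_i-\theta_{0t}$. On $\{\min_i\rho_i>0\}$, each of the following bounds fails with probability at most $u^{-2}$, by Markov's inequality for the square:

1. $|\bar B-\theta_{0t}|\le u/\sqrt n$.
2. $|\sum_i\mu_{i,j}-n\theta_{jt}|\le u\sqrt{j!\,n}$, as the $\mu_{i,j}$ are i.i.d. with mean $\theta_{jt}$.
3. $\|c-\mu_{\cdot,0}\|_j\le u\sqrt{M_j}$, as the $c_i$ are independent given $\mathbf X$.
4. $|\sum_iH_{ij}|\le u\sqrt{j!\,nM_j}$, as $\mathbb E[H_{ij}^2\mid\mathbf X]=j!\rho_i^{-j}$.
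5. $|\sum_i(c_iH_{ij}-\mu_{i,j})|\le u\,(j!\|\mu_{\cdot,0}\|_j^2+C_jL_j)^{1/2}$.

Since $\|\mathbf 1\|_j^2\le nM_j$, bounds 1 and 3 give $\|\hat c-\mu_{\cdot,0}\|_j\le2u\sqrt{M_j}$. Moreover,
$$nT_{jt}(\sigma)=\sum_ic_iH_{ij}-(\bar B-\theta_{0t})\sum_iH_{ij}.$$
Using $n\le M_j\le L_j$, $j!\le C_j$ and $u\ge1$, the five bounds imply $|T_{jt}(\sigma)-\theta_{jt}|\le\omega_{jt}$.

Given $\mathbf X$, we have $|r|^2/\sigma^2\sim\chi^2_{\operatorname{tr}\Pi}$. So the constraint on $\sigma$ also fails with probability at most $u^{-2}$. There are at most $(4m+2)|\mathcal T|$ events in total. Hence, outside an event of probability $\alpha/m$, either the output is $\mathbb R$ or $(\sigma,\nu)$ is feasible. In both cases, (2) bounds the miscoverage given the records by $\alpha-\alpha/m$. This proves validity.

For (a), take any sequence of models in $\mathcal G_n(\nu)$ and put $\kappa=n\rho^k$. Then $d\ge\kappa\to\infty$ and $u=\kappa^{o(1)}$. Fix $t$ and $1\le j\le k$.

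**The margins vanish.** We show that
$$n^{-2}\big(\|\hat c\|_j^2+L_j\big)=O_P\big(1/(n\rho^j)\big), \tag{6}$$
which implies $\omega_{jt}=o_P(1)$. The projection $\Pi$ is uniform of rank $d$, so $\rho_i\sim\mathrm{Beta}(d/2,p/2)$. For a fixed integer $a\ge0$,
$$\mathbb E\rho_i^{-a}=\prod_{b=1}^a\frac{n-2b}{d-2b}=O(\rho^{-a}).$$
Thus $M_j$ and $L_j$ are $O_P(n\rho^{-j})$. If $p<n/2$, then (6) follows from $\|\hat c\|_j^2\le M_{j+1}$.

Now let $p\ge n/2$. A linear change of covariates leaves $\Pi$ unchanged, so we may take $\Sigma=I$. We have $\|\hat c-\mu_{\cdot,0}\|_j=O_P(\sqrt{M_j})$ and $\mu_{i,0}=g(X_i)$, where $|g|\le1$ and $\mathbb Eg(X)=0$. Write $X_i=a_i\vartheta_i$ with $a_i=|X_i|$, and expand $g(a\vartheta)=g_0(a)+\sum_{h\ge1}g_h(a,\vartheta)$ in spherical harmonics. We treat the two parts separately.

*Non-radial part.* Let $\tilde g=g-g_0$. Applying an independent uniform orthogonal matrix $U$ to all $X_i$ preserves their joint law and leaves $K$ unchanged. Let $\mathsf P_h$ be the Gegenbauer polynomial for the sphere in $\mathbb R^p$, with $\mathsf P_h(1)=1$, and let $\Lambda_h=(\mathsf P_h(\vartheta_i^\top\vartheta_l))_{i,l}$. Schur orthogonality and the addition formula give
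$$\mathbb E_U[\tilde g(UX_i)\tilde g(UX_l)]=\sum_{h\ge1}\langle g_h(a_i,\cdot),g_h(a_l,\cdot)\rangle\,(\Lambda_h)_{il}.$$
Since $\sum_h\|g_h(a,\cdot)\|^2\le1$, this matrix has operator norm at most $\sup_{h\ge1}\|\Lambda_h\|$. Therefore
$$\mathbb E_U\big\|(\tilde g(UX_i))_i\big\|_j^2\le M_j\sup_{h\ge1}\|\Lambda_h\| .$$

The supremum is $O_P(1)$. Indeed, $\|\Lambda_1\|\le\|\mathbf X\|^2/\min_ia_i^2=O_P(1)$. Also, $\mathbb E\mathsf P_h(\vartheta_1^\top\vartheta_2)^2$ is the reciprocal of the dimension of the degree-$h$ harmonics, so
$$\mathbb E\sum_{h\ge2}\|\Lambda_h-I\|_F^2\le n^2\sum_{h\ge2}\binom{h+p-2}{h}^{-1}=O(1).$$

*Radial part.* The diagonal terms contribute at most $M_j$. It remains to show that
$$I_j:=\mathbb E[g_0(a_1)g_0(a_2)K_{12}^j]=O\big(1/(n\rho^j)\big).$$

For $j=1$, replacing $X_1$ by $-X_1$ reverses the sign of $K_{12}$. So $I_1=0$.

For $j\ge3$, note that $\Pi_{12}$ is distributed as $\sqrt{\rho_1(1-\rho_1)}$ times an independent coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Hölder's inequality gives
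$$|I_j|\le C(\rho/n)^{j/2}\rho^{-2j}=C(n\rho^3)^{-j/2}.$$
This suffices, because $n\rho^3\ge n\rho^j\to\infty$.

For $j=2$, let $W=(\sum_{i\ge3}X_iX_i^\top)^{-1}$ and $V_{il}=X_i^\top WX_l$ for $i,l\le2$. The leading $2\times2$ block of $\Pi$ is $(I+V)^{-1}$, so
$$K_{12}=-V_{12}(1-b),\qquad b=\frac{V_{12}^2}{(1+V_{11})(1+V_{22})}\in[0,1].$$
View this as a function of $x=a_1^2$. Then $0\le x\,\partial_xb\le1$, whence $|\partial_xK_{12}^2|\le2(\vartheta_1^\top WX_2)^2$. Replacing $x$ by $p$ inside $K_{12}^2$ makes the expectation defining $I_2$ zero, because $\mathbb Eg_0(a_1)=0$. Hence
$$|I_2|\le2\,\mathbb E|a_1^2-p|\cdot\frac{\mathbb E\operatorname{tr}W^2}{p}.$$
The inverse Wishart moment formula [17] states that
$$\mathbb E\operatorname{tr}W^2=\frac{p(n-3)}{(d-2)(d-3)(d-5)}.$$
So $|I_2|\le Cn^{3/2}/d^3=C(n\rho^2)^{-3/2}$. This completes the proof of (6).

**The unknown variance.** Put $\lambda=\sigma/\sigma'$. Uniformly over feasible pairs, $|\lambda^2-1|=O_P(u/\sqrt d)=o_P(1)$. The generating function of the Hermite polynomials gives
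$$T_{jt}(\sigma')=\sum_{0\le l\le j/2}\frac{j!\,\lambda^{j-2l}}{2^l\,l!\,(j-2l)!}\Big(\frac{\lambda^2-1}{\rho}\Big)^l\cdot\frac1n\sum_i\hat c_i\Big(\frac\rho{\rho_i}\Big)^lH_{i,j-2l}. \tag{7}$$
The term $l=0$ is $\lambda^jT_{jt}(\sigma)=\theta_{jt}+o_P(1)$. We show that the other terms are $o_P(1)$.

If $j=2$, then $\sum_i\hat c_i=0$ shows that the average for $l=1$ equals $n^{-1}\sum_i\hat c_i(\rho/\rho_i-1)=O_P(d^{-1/2})$. The term is thus $O_P(u/(n\rho^2))=o_P(1)$.

If $j\ge3$, then $(\lambda^2-1)/\rho=O_P(u/\sqrt{n\rho^3})=o_P(1)$. It suffices that the averages with $l\ge1$ are $O_P(1)$. Since $d\gg n^{2/3}$, chi-square tail bounds give $\min_i\rho_i\ge\rho/2$ with probability tending to one. This settles the case $j=2l$. For $j>2l$, apply Lemma 4.2 on that event to $c_i=B_i(\rho/2\rho_i)^l$ and to $c_i=(\rho/2\rho_i)^l$. The resulting averages have bounded conditional means, and their conditional variances are at most $CM_{j-2l+1}/n^2=o_P(1)$.

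Consequently, for each fixed dyadic $t\ge0$ and each $0\le j\le k$, uniformly over feasible pairs,
$$\sigma'=\sigma+o_P(1),\qquad Q[\mathrm{He}_j(e)\mathbf 1\{s>t\}]=\theta_{jt}+o_P(1). \tag{8}$$

**Passing to the limit.** Fix a dyadic $t_0>q_k$. We claim that there are $\zeta>0$ and a finite set of dyadic points with the following property. If $Q$ has a standard normal first marginal, and the errors in (8) are at most $\zeta$ at these points, then $Q[w_{\Delta/\sigma'}\mathbf 1\{s>t_0\}]\le\alpha-\zeta$.

Otherwise, there are $\sigma_h\to\sigma$ and $Q_h$ whose moments converge to $\theta_{jt}$ at all dyadic $t$, while
$$\liminf_hQ_h[w_{\Delta/\sigma_h}\mathbf 1\{s>t_0\}]\ge\alpha .$$
The second marginals converge weakly to the law of $S$, so a subsequence of $Q_h$ converges weakly to some $Q$. The first marginal is fixed, so the polynomials and the weights $w_{\Delta/\sigma_h}$ are uniformly integrable. Since $S$ has no atoms, we obtain $Q\in\mathcal Q_k$ and $Q[w_\delta\mathbf 1\{s>t_0\}]\ge\alpha$. This contradicts $\Gamma_k(t_0)<\alpha$.

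Eventually $m\ge k$, $\alpha/m\le\zeta$, and $\mathcal T$ contains $t_0$ and the finite set. Then (8) gives $P(\tau\le t_0)\to1$, which proves (a).

For (b), every $M_a$ is $O_P(n)$. Thus $\omega_{jt}$ and $|\lambda^2-1|$ are $O_P(u^2/\sqrt n)=o_P(1)$. In (7), we may replace $\rho$ by $1$ in both places, and the averages are then $O_P(1)$ by Markov's inequality. So (8) holds for every $j$, and $\tau\le q_k+o_P(1)$ for every $k$. Lemma 4.1 concludes the proof. ∎

### A.3 Proof of Theorem 4.5

Increasing $t$ if necessary, we may assume $0<F(t)<1$. Since $\Gamma_k(t)>\alpha$, there are $Q\in\mathcal Q_k$ and $\lambda\in(0,1)$ with $\alpha':=\lambda Q[w_\delta\mathbf 1\{s>t\}]>\alpha$.

**Construction of the alternative.** Let $\eta_0=\min c_\nu$. Partition $[0,\infty)$ into finitely many intervals $I$ of positive probability, with $t$ as an endpoint. By uniform continuity, we can arrange that $f(e,\cdot)$ oscillates by at most $(1-\lambda)\eta_0/2$ on each $I$, for every $e$. Put
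$$f_I(e)=\frac{\nu(s\in I\mid e)}{\nu(s\in I)},\qquad g_I(e)=\frac{Q(s\in I\mid e)}{\nu(s\in I)},$$
where $f_I(e)$ is taken to be the average of $f(e,\cdot)$ over $I$. For $|y|\in I$, define
$$f'(e,y)=f(e,y)+\lambda\big(g_I(e)-f_I(e)\big).$$

The function $f'$ is bounded, and $f'\ge\lambda g_I+(1-\lambda)\eta_0/2$. The difference $f'-f$ integrates to zero in $y$. Since $Q\in\mathcal Q_k$, it is also orthogonal in $e$ to all polynomials of degree at most $k$. So $f'$ is a coupling density, and Lemma 4.4 applies to $f,f'$. Let $R^*=Y^*-\phi^*$. By (2) and $f'\ge\lambda g_I$,
$$P_{\beta,f'}(|R^*|>t)\ge\alpha'\qquad\text{for all }\beta .$$

**Consequence of validity.** Under $P_{\beta,f'}$ and given the data, $R^*$ has density at most $\|f'\|_\infty$ relative to $G$. Therefore
$$\alpha\ge P_{\beta,f'}(|R^*|>t,\ R^*\notin D)\ge\alpha'-\|f'\|_\infty\,\mathbb E_{\beta,f'}G(D\setminus[-t,t]). \tag{9}$$

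**Removing $\beta$.** Draw $\beta\sim N(0,b^2I)$. Under either density, $\beta$ is independent of $(\mathbf X^+,\varepsilon^+,R_1,\dots,R_n)$. With $\dagger$ denoting the pseudoinverse, the vector of doses is
$$\mathbf X^+\big(\beta+\sigma(\mathbf X^+)^\dagger\varepsilon^+\big)+\sigma\Pi^+\varepsilon^+ .$$
Translating $N(0,b^2I)$ by a fixed vector changes it by $o(1)$ in total variation as $b\to\infty$. By dominated convergence, we can choose $b=b_n$ such that replacing the doses by $\mathbf X^+\beta+\sigma\Pi^+\varepsilon^+$ changes the law of the data by at most $1/n$, under both $f$ and $f'$. Here the outcomes are rebuilt as $Y_i=\phi(X_i,A_i)+R_i$.

After this replacement, the data are the same randomized function of $O$ in both models. By Lemma 4.4, the two mixtures over $\beta$ are thus $o(1)$ apart in total variation. The statistic $G(D\setminus[-t,t])$ lies in $[0,1]$. Averaging (9) over $\beta$ therefore gives
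$$\sup_\beta\mathbb E_{\beta,f}G(D\setminus[-t,t])\ge\frac{\alpha'-\alpha}{\|f'\|_\infty}-o(1).$$
Both models have the same $\sigma$ and the same covariate law, so knowledge of these does not affect the argument. ∎

### A.4 Proofs for Section 5

**Proof of Proposition 5.1.** Write $w=w_\delta$. Call $b:\mathbb R\to[0,1]$ *$k$-admissible* if $b-a$ is orthogonal to all polynomials of degree at most $k$. For $Q\in\mathcal Q_k$, the function $b(e)=Q(s>t\mid e)$ is $k$-admissible.

Conversely, let $b$ be $k$-admissible. Given $e$, draw $s$ from the law of $S$ given $S>t$ with probability $b(e)$, and from its law given $S\le t$ otherwise. The resulting law lies in $\mathcal Q_k$. Hence $\Gamma_k(t)=\sup_b\mathbb E[wb]$ over $k$-admissible $b$.

On polynomials of degree at most $k$, the function
$$\Psi(P)=a\,\mathbb EP+\mathbb E(w-P)_+=a+\mathbb E\,l_a(P,w)$$
is convex and coercive. Let $P_*$ be a minimizer. By Rolle's theorem, $w-P_*$ has at most $k+1$ zeros. So $\Psi$ is differentiable at $P_*$, and stationarity says that $b_*=\mathbf 1\{w>P_*\}$ is $k$-admissible. Every $k$-admissible $b$ satisfies
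$$\mathbb E[wb]=a\,\mathbb EP_*+\mathbb E[(w-P_*)b]\le\Psi(P_*),$$
with equality exactly when $b=b_*$ almost everywhere. This proves the formula and shows that the maximizer is unique.

The function $b_*-a$ never vanishes and changes sign at most $k+1$ times. Some polynomial of degree at most $k+1$ has the same sign almost everywhere, so $b_*$ is not $(k+1)$-admissible. The maximum of order $k+1$ is attained, and uniqueness gives $\Gamma_{k+1}(t)<\Gamma_k(t)$. Hence $q_{k+1}<q_k$.

For $k=1$, the set $\{w\le P_*\}$ is an interval, by convexity. It has Gaussian mass $1-a$ and Gaussian mean zero, so it is symmetric. This gives the formula for $\Gamma_1$. ∎

**Proof of Corollary 5.2.** If $d=n^{1-o(1)}$, take $m\asymp\log\log n$. Then Theorem 4.3(a) applies for every $k$, and $q_k\downarrow q_\infty$.

Otherwise, $d+1\le n^{1-\theta}$ along a subsequence, for some $\theta>0$. Choose $k\ge1$ with $(k+1)\theta>1$. Put $q=q_\infty$ and choose $t\in(q,q_k)$, which Proposition 5.1 allows. Along the subsequence, Theorem 4.5 with $f\equiv1$ provides models in which $\mathbb EG(D\setminus[-t,t])\ge c>0$. In these models $R^*\sim G$ is independent of the data, so validity gives $\mathbb EG(D)\ge1-\alpha$.

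Let $g$ be the density of $G$, and note that $G([-q,q])=1-\alpha$. Integrating $g-g(q)$ over $D$ shows that, whenever $\mathrm{Leb}(D)\le2q+\zeta$,
$$G(D)\le1-\alpha+g(q)\zeta-\Big(\frac{g(q)}{g(t)}-1\Big)G(D\setminus[-t,t]).$$
If this length bound held with probability tending to one, taking expectations would give $g(q)\zeta\ge c\,(g(q)/g(t)-1)$. The right side is positive and does not depend on $\zeta$, so this fails for small $\zeta$. ∎
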